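# The Statistical Cost of Forgetting in Pattern Alternating Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MissPALasso algorithm of Städler, Stekhoven and Bühlmann cycles through the missingness patterns of a Gaussian data matrix. To save memory, it lets a single sufficient statistic decay exponentially. We ask how much information this loses. For a negligible penalty, we show that the resulting estimator is asymptotically normal when data are missing completely at random, and that it is never fully efficient. For any given pattern frequencies we characterize its exact worst-case efficiency over all dimensions, covariance matrices and patterns. This efficiency always exceeds 82%, and it tends to $\pi^2/(1+\pi^2)\approx 90.8\%$ when every pattern is rare.

We also find the optimal way to forget when patterns are rare. If one cycle discounts the past by $e^{-c}$, the best attainable worst-case efficiency is exactly $16/(16+c^2)$. If the estimate must be good at every point of the cycle, the optimum is $\pi^2/(\pi^2+c^2)$, and the uniform decay used in MissPALasso attains it. Finally, forgetting destroys ignorability: for every covariance matrix and every identifying family of at least two patterns, some missing at random mechanism makes the estimator inconsistent.

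## 1 Introduction and Motivation

Incremental versions of the EM algorithm (Dempster et al., 1977; Neal and Hinton, 1998) update the parameter after each block of data. They do so by exchanging the block's old contribution to the sufficient statistic for a new one, so all contributions have to be remembered. For a normal model with $p$ variables, each contribution is a $p\times p$ matrix.

Städler et al. (2010) take the blocks to be missingness patterns. Their algorithm MissPA keeps all contributions, and they prove under a compactness assumption that its limit points are stationary for the observed likelihood. The algorithm they use for imputation, MissPALasso, adds a penalty and replaces the exchange by

$$\mathcal T\leftarrow(1-n_k/n)\,\mathcal T+\mathcal T^k. \tag{1}$$

Here $\mathcal T^k$ is the expected sufficient statistic of the $n_k$ rows with pattern $k$. The update goes back to Nowlan (1991), and Neal and Hinton (1998) already remark that it does not converge to the exact maximizer. It therefore defines a new estimator, even without a penalty. We ask how good this estimator is.

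The literature on online EM does not answer the question. Its efficiency results concern decreasing step sizes and a stream of fresh data (Cappé and Moulines, 2009; see also Cappé, 2010). Complexity bounds for incremental EM concern algorithms that store the contributions or use control variates (Karimi et al., 2019; Fort et al., 2021).

The closest results come from optimization. Cyclic methods with constant steps approach a limit cycle, which shrinks to the least squares solution as the steps tend to zero (Censor et al., 1983; Luo, 1991). Cycles of projections need not minimize any functional (Baillon et al., 2012). For smooth convex sums, Mishchenko et al. (2020) bound the limiting suboptimality, without a condition number, by a term of order $c^2$ when the total step $c$ per cycle is small enough. In (1) the total step equals one for every $n$, so the constant is the whole question. To our knowledge, neither the sharp constant nor the optimal distribution of steps within a cycle is known, even for least squares.

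We determine both. The difficulty is that the information operators of different patterns do not commute, and their average may be nearly singular. Our main tool is an orthogonality relation in which these operators no longer appear. It reduces the worst case to an extremal problem for paths, which we solve by Wirtinger-type inequalities.

Section 2 fixes the notation and Section 3 describes the estimator. Section 4 contains numerical examples. The theorems are stated in Section 5, and the longer proofs are in the Appendix.

## 2 Setup

Let $X\sim\mathcal N_p(0,\Sigma^*)$ with $\Sigma^*$ positive definite. The data are $n$ independent, partially observed copies of $X$.

**Missingness Patterns and Mechanisms.** There are $s\ge2$ distinct patterns. In pattern $k$ the variables in $o_k\ne\emptyset$ are observed and those in the complement $m_k$ are missing. We assume that every pair of variables is observed together in some pattern, so that $\Sigma^*$ is identifiable. Complete rows, if any, count as a pattern with $m_k=\emptyset$. This is the favourable reading of (1), which would otherwise forget these rows altogether.

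A row has pattern $k$ with probability $q_k>0$. The data are *missing completely at random* (MCAR) if the pattern is independent of $X$. They are *missing at random* (MAR) if the probability of pattern $k$ given $X=x$ depends only on $x_{o_k}$ (Little and Rubin, 1987).

Let $S_k$ be the average of $x_{o_k}x_{o_k}^\top$ over the $n_k$ rows of pattern $k$. Up to a constant, minus twice the observed log-likelihood is the deviance

$$\mathrm{Dev}(\Sigma)=\sum_k n_k\left\{\operatorname{tr}(\Sigma_{o_k}^{-1}S_k)-\log\det(\Sigma_{o_k}^{-1}S_k)-|o_k|\right\}.$$

**Fisher Information and Maximum Likelihood Estimation (MLE).** On symmetric matrices we use the inner product $\langle\Delta,\Delta'\rangle=\frac12\operatorname{tr}(\Sigma^{*-1}\Delta\Sigma^{*-1}\Delta')$, with norm $|\cdot|$. Put $L_k(\Sigma)=\Sigma_{\cdot,o_k}\Sigma_{o_k}^{-1}$ and $L_k=L_k(\Sigma^*)$, and define

$$P_k\Delta=L_k\Delta_{o_k}L_k^\top,\qquad \xi_k=L_k(S_k-\Sigma^*_{o_k})L_k^\top,\qquad J=\sum_kq_kP_k.$$

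After whitening, $P_k$ is the map $W\mapsto\Pi_kW\Pi_k$, where $\Pi_k$ projects orthogonally onto the span of the variables in $o_k$. Hence $P_k$ is an orthogonal projection. The operator $J$ is the Fisher information, and it is invertible by our assumption on pairs.

Under MCAR, the matrices $\sqrt{nq_k}\,\xi_k$ converge jointly to independent standard normal vectors in the ranges of the $P_k$. The consistent root $\hat\Sigma$ of the likelihood equation satisfies

$$\hat\Sigma-\Sigma^*=\hat\theta+o_P(n^{-1/2}),\qquad \hat\theta=J^{-1}\sum_kq_k\xi_k .$$

For sequences $u=(u_1,\dots,u_s)$ and $v=(v_1,\dots,v_s)$ in any Euclidean space we write

$$(u,v)=\sum_kq_k\langle u_k,v_k\rangle,\qquad \|u\|^2=(u,u),\qquad \cos(u,v)=\frac{(u,v)}{\|u\|\,\|v\|}.$$

## 3 Pattern Alternating Estimation with Forgetting

### 3.1 The Update as Damped Proportional Scaling

Write $\Sigma=\mathcal T/n$. With penalty $\lambda=0$ and exactly solved regressions, the partial E-Step of MissPALasso gives

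$$\mathcal T^k=n_k\{\Sigma+L_k(\Sigma)(S_k-\Sigma_{o_k})L_k(\Sigma)^\top\}.$$

So (1) is the case $\hat\eta_k=n_k/n$ of the following procedure.

> **Algorithm 1: Pattern alternation with forgetting**
>
> (1) Start from a positive definite $\Sigma$ and steps $\hat\eta_k\in(0,1)$.
>
> (2) For $k=1,\dots,s$, set $\Sigma\leftarrow\Sigma+\hat\eta_kL_k(\Sigma)(S_k-\Sigma_{o_k})L_k(\Sigma)^\top$.
>
> (3) Repeat step (2). Output the limit $\tilde\Sigma$ of the matrices at the ends of the cycles.

We assume that $\hat\eta_k\to\eta_k\in(0,1)$ in probability. MissPALasso has $\eta=q$.

The $k$th update leaves the conditional law of $X_{m_k}$ given $X_{o_k}$ unchanged and replaces $\Sigma_{o_k}$ by $(1-\hat\eta_k)\Sigma_{o_k}+\hat\eta_kS_k$. Algorithm 1 is thus a damped form of iterative proportional scaling (Csiszár, 1975; Speed and Kiiveri, 1986). Its target marginals $S_k$ contradict each other, which is why it keeps moving within each cycle.

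### 3.2 A Variable Observed in Every Pattern

If variable $j$ is never missing, then $\tilde\Sigma_{jj}$ is a weighted mean of its squared observations. For MissPALasso, a row of pattern $k$ has limiting weight proportional to $W_k=\prod_{l>k}(1-q_l)$. The MLE uses equal weights, so the relative efficiency is

$$\Big(\sum_kq_kW_k\Big)^2\Big/\sum_kq_kW_k^2. \tag{2}$$

As $\max_kq_k\to0$, this tends to $2\tanh(1/2)\approx0.924$. For other parameters the weights are products of noncommuting operators, and the loss can be larger.

## 4 Numerical Examples

All numbers in this section are evaluations of closed formulae.

### 4.1 Efficiency

Table 1 concerns the update (1) with $s$ equally frequent patterns.

| $s$ | 2 | 3 | 5 | 10 | 50 | $\infty$ |
|---|---|---|---|---|---|---|
| Always observed variable, formula (2) | 0.900 | 0.905 | 0.911 | 0.918 | 0.923 | 0.924 |
| Exact worst case, Theorem 5.3 | 0.900 | 0.893 | 0.895 | 0.901 | 0.906 | 0.908 |
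| Lower bound after averaging, Section 6 | 1.000 | 0.987 | 0.977 | 0.974 | 0.975 | 0.975 |

*Table 1: Asymptotic efficiency relative to the MLE.*

Unequal frequencies can cost more. If $q_s=0.6$ and all other frequencies tend to zero, then (2) tends to

$$\frac{\{0.6+0.4(1-e^{-0.4})\}^2}{0.6+0.08(1-e^{-0.8})}<0.832. \tag{3}$$

### 4.2 Biased Imputations

Let $X\sim\mathcal N_3(0,I)$, with $o_1=\{1\}$, $o_2=\{1,2\}$ and $o_3=\{1,2,3\}$. A row has pattern 1 with probability $1/3$, independently of $X$. Otherwise it has pattern 2 if $X_1X_2<0$, and pattern 3 if not. This mechanism is MAR and has $q_k=1/3$.

As $n\to\infty$, we have $(S_k)_{11}\to1$, $(S_2)_{12}\to-2/\pi$ and $(S_3)_{12}\to2/\pi$. The first update does not change the slope $b=\Sigma_{12}/\Sigma_{11}$. On the limit cycle, therefore,

$$b=\frac23\Big(\frac23b-\frac2{3\pi}\Big)+\frac2{3\pi},\qquad\text{that is,}\qquad b=\frac2{5\pi}.$$

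Even with unlimited data, $X_2$ is imputed by about $0.127X_1$, although the two variables are independent. Exchanging the last two patterns in the cycle reverses the sign.

## 5 Theory

### 5.1 Convergence to a Limit Cycle

Linearizing Algorithm 1 at $\Sigma^*$ gives the periodic recursion

$$\theta_k=\theta_{k-1}+\eta_k(\xi_k-P_k\theta_{k-1}),\qquad\theta_0=\theta_s=:\theta. \tag{4}$$

A factor $I-\eta_kP_k$ shortens $y$ unless $P_ky=0$, in which case it fixes $y$. Since $J$ is invertible, $\Phi=(I-\eta_sP_s)\cdots(I-\eta_1P_1)$ has norm below one. So (4) has a unique solution. Write $S=(S_k)_k$ and $S^*=(\Sigma^*_{o_k})_k$.

**Theorem 5.1.** *Let $\mathcal K$ be a compact set of positive definite matrices. For $(S,\hat\eta)$ in a neighbourhood of $(S^*,\eta)$, Algorithm 1 converges geometrically from every start in $\mathcal K$ to the same limit $\tilde\Sigma(S,\hat\eta)$. This limit is a smooth function, and*

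$$\tilde\Sigma-\Sigma^*=\theta+o(\|\xi\|)\qquad\text{as }(S,\hat\eta)\to(S^*,\eta).$$

*In particular, $\sqrt n(\tilde\Sigma-\Sigma^*)$ has a centred normal limit under MCAR.*

**Remark 5.1.** MissPALasso itself uses a penalty $\lambda$ and one coordinate sweep per regression. Appendix A shows that, for $\lambda/n$ small, each of its fixed points with $\mathcal T/n\in\mathcal K$ lies within $O(\lambda/n)$ of $\tilde\Sigma$. The results below therefore apply to these fixed points when $\lambda=o(\sqrt n)$. We do not claim convergence of the single-sweep iteration.

### 5.2 Worst-Case Efficiency

**Influence Functions.** Fix a linear functional $\langle a,\cdot\rangle$ with $a\neq0$. Let $y_0,\dots,y_s$ be the unique solution of

$$y_{k-1}=(I-\eta_kP_k)y_k,\qquad y_s-y_0=a, \tag{5}$$

and put

$$u_k=(\eta_k/q_k)P_ky_k,\qquad u_k^*=P_kJ^{-1}a .$$

Then $y_k-y_{k-1}=q_ku_k$ and $\sum_kq_ku_k=\sum_kq_ku_k^*=a$. By (4),

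$$\langle y_k,\theta_k\rangle-\langle y_{k-1},\theta_{k-1}\rangle=q_k\langle u_k,\xi_k\rangle.$$

Summing over $k$ gives $\langle a,\theta\rangle=(u,\xi)$. Likewise $\langle a,\hat\theta\rangle=(u^*,\xi)$. Under MCAR the two asymptotic variances are therefore $\|u\|^2$ and $\|u^*\|^2$. We define

$$\mathrm{eff}(a)=\|u^*\|^2/\|u\|^2,\qquad\mathrm{eff}=\min_{a\neq0}\mathrm{eff}(a).$$

**An Orthogonality Relation.** A *bridge* is a nonzero sequence $G_0,\dots,G_s$ in a Euclidean space with $G_0=G_s=0$. We attach to it the sequences

$$g_k=\frac{G_k-G_{k-1}}{q_k},\qquad h_k=\frac{G_k-G_{k-1}}{\eta_k}+G_{k-1}. \tag{6}$$

They satisfy $(g,h)=\sum_k(1/\eta_k-1/2)|G_k-G_{k-1}|^2>0$. Define

$$\mathcal E(q,\eta)=\inf_{\text{bridges}}\cos^2(g,h).$$

This is a squared operator cosine in the sense of Gustafson (1968). It involves neither $\Sigma^*$ nor the sets $o_k$.

Call a sequence $g$ *residual* if $P_kg_k=g_k$ for all $k$ and $\sum_kq_kg_k=0$. A residual sequence is orthogonal to every sequence of the form $(P_kz)_k$, and in particular to $u^*$. The difference $u-u^*$ is residual.

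**Proposition 5.1.** *Let $g\neq0$ be residual, let $G_k=\sum_{l\le k}q_lg_l$, and define $h$ by (6). Then $(h,u)=0$. Consequently $\mathrm{eff}\ge\mathcal E(q,\eta)$.*

**Proof.** Since $P_kg_k=g_k$ and $q_ku_k=\eta_kP_ky_k=y_k-y_{k-1}$,

$$(h,u)=\sum_k\langle G_k-G_{k-1},y_k\rangle+\sum_k\langle G_{k-1},y_k-y_{k-1}\rangle=\langle G_s,y_s\rangle-\langle G_0,y_0\rangle=0.$$

Now take $g=u-u^*$. If $g=0$, then $\mathrm{eff}(a)=1$. Otherwise $g\perp u^*$ gives $\cos^2(g,u)=1-\mathrm{eff}(a)$. As $u\perp h$, Bessel's inequality gives $\cos^2(g,u)+\cos^2(g,h)\le1$. Hence $\mathrm{eff}(a)\ge\cos^2(g,h)$. $\square$

**The Exact Constant.** The bound cannot be improved for any choice of frequencies and steps.

**Theorem 5.2.** *For all $s\ge2$, $q$ and $\eta$, the infimum of $\mathrm{eff}$ over $p$, $\Sigma^*$ and $o_1,\dots,o_s$ equals $\mathcal E(q,\eta)$. For $s\ge3$ it is approached by models in which each pattern omits a single variable.*

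**Theorem 5.3.**

*(i) If $q_k=1/s$ and $\eta_k=\bar\eta$ for all $k$, then*

$$\frac1{\mathcal E}=1+\Big(\frac{\bar\eta}{2-\bar\eta}\Big)^2\cot^2\frac{\pi}{2s}.$$

*For the update (1) this equals $1+\cot^2(\pi/2s)/(2s-1)^2$.*

*(ii) For fixed $c>0$, we have $\mathcal E(q,cq)\to\pi^2/(\pi^2+c^2)$ as $\max_kq_k\to0$.*

*(iii) For all $s$ and $q$,*

$$\mathcal E(q,q)\ge1-(\sqrt2+\arctan\sqrt2)^{-2}>0.821.$$

By (3), the constant in (iii) is within $0.011$ of the best possible one.

The regression that imputes pattern $k$ is computed from the matrix held just before update $k$. That matrix is $\tilde\Sigma$ for a rotated order of the patterns. By the delta method, the lower bounds of Theorem 5.3 hold for all imputation coefficients as well.

### 5.3 Optimal Forgetting Schedules

One may forget faster in some parts of the cycle than in others. A *schedule* is a positive continuous function $\eta(\cdot)$ on $[0,1]$. It prescribes the steps $\eta_k=q_k\eta(t_k)$, where $t_k=q_1+\dots+q_k$.

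Put $c=\int_0^1\eta(t)\,dt$. When all patterns are rare, a cycle multiplies the old statistic by $\prod_k(1-\eta_k)\to e^{-c}$. Moreover $|\Phi y|\ge\prod_k(1-\eta_k)|y|$, so no component of the linearized error decays faster than this. We compare schedules with the same $c$.

**Theorem 5.4.** *Fix a schedule with integral $c$, and let $\max_kq_k\to0$.*

*(i) We have $\limsup\mathcal E(q,\eta)\le16/(16+c^2)$. The limit exists and equals this bound for*

$$\eta^*(t)=\alpha e^{\alpha\psi(t)},\qquad\alpha=4\operatorname{arsinh}(c/4),$$

*where $\psi$ interpolates $(0,0)$, $(\frac14,\frac14)$, $(\frac34,-\frac14)$ and $(1,0)$ linearly.*

*(ii) Let $\mathcal E_{\min}$ be the smallest value of $\mathcal E$ over the cyclic rotations of $(q_k,\eta_k)_k$. Then $\limsup\mathcal E_{\min}\le\pi^2/(\pi^2+c^2)$. The limit exists and equals this bound for the constant schedule.*

For $c=1$, the best schedule raises the guarantee at the end of the cycle from 90.8% to $16/17\approx94.1\%$. If the matrix is used throughout the cycle, as in MissPALasso, part (ii) shows that (1) is already minimax.

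### 5.4 The Likelihood and Ignorability

Städler et al. (2010) note that it is not clear what MissPALasso optimizes. For a negligible penalty, it minimizes the deviance up to a constant factor.

**Proposition 5.2.** *Under MCAR, $\mathrm{Dev}(\tilde\Sigma)\le\mathrm{Dev}(\hat\Sigma)/\mathcal E(q,\eta)+o_P(1)$.*

**Proof.** Put $Q(z)=\sum_kq_k|\xi_k-P_kz|^2$. Taylor expansion gives $\mathrm{Dev}(\Sigma^*+z)=nQ(z)+o_P(1)$ for $z=O_P(n^{-1/2})$.

The sequence $r_k=\xi_k-P_k\hat\theta$ is residual. With $\delta=\theta-\hat\theta$, it follows that $Q(\hat\theta)=\|r\|^2$ and $Q(\theta)=\|r\|^2+\langle\delta,J\delta\rangle$. If $\delta\ne0$, take $a=J\delta$, so that $\|u^*\|^2=\langle\delta,J\delta\rangle$. Then

$$\langle\delta,J\delta\rangle=(u-u^*,\xi)=(u-u^*,r)\le(1/\mathrm{eff}-1)^{1/2}\langle\delta,J\delta\rangle^{1/2}\|r\|.$$

Hence

$$Q(\theta)\le Q(\hat\theta)/\mathrm{eff}, \tag{7}$$

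and Proposition 5.1 completes the proof. $\square$

The quantity $\mathrm{Dev}(\hat\Sigma)$ is a likelihood ratio statistic for homogeneity of the patterns, of the kind used to test MCAR (Little, 1988). Under MAR the patterns need not be homogeneous, and the loss of efficiency becomes a bias.

**Theorem 5.5.** *Let $\eta=q$. For every $\Sigma^*$, every family of patterns as in Section 2 and every $q$, we have $\mathrm{eff}<1$. Moreover, there are MAR mechanisms with pattern probabilities $q$, arbitrarily close to MCAR, under which $\tilde\Sigma$ converges in probability to a matrix different from $\Sigma^*$.*

## 6 Discussion and Extensions

Under MCAR, forgetting costs less than 18% of the information, however badly conditioned the model is. Under MAR it can cost consistency. Our results for $\Sigma$ are asymptotic in $n$ for a fixed model, with constants free of the dimension. They do not cover the sparse regime in which the penalty is of leading order. We close with three extensions.

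First, Proposition 5.1 holds for arbitrary orthogonal projections with $J$ invertible. If the mean is estimated and the covariance is known, the algorithm is $\mu\leftarrow\mu+\hat\eta_kL_k(\bar x_k-\mu_{o_k})$, where $\bar x_k$ is the observed mean in pattern $k$. This has exactly the form (4), in the inner product given by $\Sigma^{*-1}$. Under MCAR and conditionally on the patterns, the bounds then hold for finite $n$ with $q_k=n_k/n$, provided every variable is observed at least once. This includes $p\gg n$ with a different pattern in each row.

Second, (4) is the limit cycle of relaxed projections onto the affine spaces $\{z:P_kz=\xi_k\}$. The linear arguments remain valid for a common step $\bar\eta\in(0,2)$. By (7), the sum of squared distances at a point of the cycle exceeds its minimum by at most the factor in Theorem 5.3(i). Choosing $\xi=u-u^*$ for a least efficient $a$ gives equality in (7), so the factor is sharp by Appendix B. For the classical Kaczmarz method it is $1/\sin^2(\pi/2s)$.

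Third, one more stored matrix removes most of the loss. Consider the cycle average, whose linearization is $\sum_kq_k\theta_{k-1}$. Its influence function is $u_k=(\eta_k/q_k)P_ky_k$, where now $y_k-y_{k-1}=q_k(u_k-a)$ and $y_0=y_s$. The proof of Proposition 5.1 gives $(h-\bar G,u)=0$, with $\bar G=\sum_kq_kG_{k-1}$. For $q_k=\eta_k=1/s$, we can repeat the proof of Theorem 5.3(i) with the periodic inequality

$$\sum_{k=1}^s|G_k-G_{k-1}|^2\ge4\sin^2(\pi/s)\sum_{k=1}^s|G_k-\bar G|^2.$$

The variance is then inflated by at most $1+\cot^2(\pi/s)/(2s-1)^2$, which tends to $1+1/(4\pi^2)$.

## Appendix

### A Proof of Theorem 5.1 and Remark 5.1

Let $F$ be the map given by one cycle. As in the classical analysis of proportional scaling, let $D(\Sigma)$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathcal N(0,\Sigma^*)\,\|\,\mathcal N(0,\Sigma))$. Its sublevel sets are compact sets of positive definite matrices.

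Suppose first that $(S,\hat\eta)=(S^*,\eta)$. By the chain rule for divergences, update $k$ changes only the marginal term

$$\tfrac12\sum_i(d_i^{-1}+\log d_i-1),$$

where the $d_i$ are the eigenvalues of $\Sigma_{o_k}^{*-1}\Sigma_{o_k}$. The update sends $d_i$ to $(1-\eta_k)d_i+\eta_k$. So it decreases $D$ strictly unless $\Sigma_{o_k}=\Sigma^*_{o_k}$, in which case it does nothing. By the assumption on pairs, $D(F(\Sigma))<D(\Sigma)$ for all $\Sigma\ne\Sigma^*$.

The derivative of $F$ at its fixed point $\Sigma^*$ is $\Phi$, which has norm below one. Hence there is a closed ball $\mathcal B$ around $\Sigma^*$ that $F$ maps into itself as a uniform contraction, for all $(S,\hat\eta)$ near $(S^*,\eta)$.

Take a sublevel set $\mathcal C$ of $D$ containing $\mathcal K\cup\mathcal B$. By compactness, and after shrinking the neighbourhood, $F$ decreases $D$ by a fixed positive amount on $\mathcal C\setminus\operatorname{int}\mathcal B$. Every orbit from $\mathcal K$ thus enters $\mathcal B$ after a bounded number of cycles. It then converges geometrically to the unique fixed point in $\mathcal B$.

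This fixed point is smooth in $(S,\hat\eta)$ by the implicit function theorem. Its derivative in $S$ at $(S^*,\eta)$ is given by (4). The expansion follows because $\tilde\Sigma(S^*,\hat\eta)=\Sigma^*$ for all nearby $\hat\eta$.

For Remark 5.1, note that coefficients left unchanged by a coordinate sweep solve the Lasso problem. They satisfy $\|\mathcal T_{m_k,o_k}-B\mathcal T_{o_k,o_k}\|_{\max}\le\lambda$. By induction along the cycle, each update then differs by $O(\lambda/n)$ from that of Algorithm 1. So $\Sigma=\mathcal T/n$ satisfies $|F(\Sigma)-\Sigma|=O(\lambda/n)$. For small $\lambda/n$ this forces $\Sigma\in\mathcal B$, and contraction gives $|\Sigma-\tilde\Sigma|=O(\lambda/n)$. $\square$

### B Proof of Theorem 5.2

The lower bound is Proposition 5.1.

For $s=2$, the value of $\cos(g,h)$ is the same for all bridges. Take the variance of a variable observed in both patterns. The relevant space is then one-dimensional, with $P_1=P_2=1$. The sequences $u,u^*,g,h$ lie in a plane, with $u^*\perp g$ and $u\perp h$. Hence $\mathrm{eff}(a)=\cos^2(u,u^*)=\cos^2(g,h)$.

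Now let $s\ge3$, and fix a bridge in $\mathbb R^d$. We construct models whose efficiency is at most $\cos^2(g,h)+o(1)$. We may assume $\cos^2(g,h)<1$. Put

$$v=g-\frac{(g,h)}{\|h\|^2}h\ne0,\qquad w_k=\sum_{l\le k}q_lv_l,\qquad f_k=w_k-\frac{q_k}{\eta_k}v_k .$$

Summation by parts gives $(f,g)=-(v,h)=0$.

*Choice of projections.* Suppose that the $f_k$ are not all equal. In $\mathbb R^d\oplus\mathbb R$, let $b_k=(\varepsilon f_k,1)$, and let $P_k$ project onto $b_k^\perp$. The $b_k$ are not all parallel, so $J$ is invertible.

Run the recursion in (5) backwards from $y_s=(w_s,1/\varepsilon)$, and set $a=y_s-y_0$. If $y_k=(w_k,1/\varepsilon)+O(\varepsilon)$, then

$$P_ky_k=P_k(y_k-b_k/\varepsilon)=\big((q_k/\eta_k)v_k,\,0\big)+O(\varepsilon).$$

It follows that $y_{k-1}=(w_{k-1},1/\varepsilon)+O(\varepsilon)$. By induction, $u_k\to(v_k,0)$ as $\varepsilon\to0$. In particular, $a\ne0$ for small $\varepsilon$.

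The sequence $r_k=(g_k,-\varepsilon\langle f_k,g_k\rangle)$ is residual, because $r_k\perp b_k$ and $(f,g)=0$. Thus $(r,u)=(r,u-u^*)$, and

$$1-\mathrm{eff}(a)=\frac{\|u-u^*\|^2}{\|u\|^2}\ge\cos^2(r,u)\longrightarrow\cos^2(g,v)=1-\cos^2(g,h).$$

If all $f_k$ are equal, take instead orthonormal vectors $b_k$ orthogonal to $\mathbb R^d$, and put $y_k=w_k-f_1$. Then $u=v$, and the same bound holds with $r=g$.

*Realization by a Gaussian model.* Embed the $b_k$ in $\mathbb R^N$ with $N=d+s$. For fixed $a$, the number $\mathrm{eff}(a)$ is continuous in the $b_k$ wherever $J$ is invertible. After an arbitrarily small perturbation, we may therefore extend them to a basis $b_1,\dots,b_N$. Let $b^1,\dots,b^N$ be the dual basis.

Take $(X_0,Z)\sim\mathcal N(0,I_{1+N})$ and $X_j=Z^\top b^j$ for $1\le j\le N$. Let pattern $k$ omit only $X_k$. Since $s\ge3$, every pair of variables is observed together.

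The perturbations of $\Sigma^*$ that change only $\operatorname{Cov}(Z,X_0)$ form a subspace isometric to $\mathbb R^N$. The projection of pattern $k$ leaves this subspace invariant. It acts there as the projection onto $\operatorname{span}\{b^j:j\ne k\}=b_k^\perp$. So the Gaussian model has a functional with the efficiency just computed. $\square$

### C Proof of Theorem 5.3

Write $\delta_k=G_k-G_{k-1}$.

*Part (i).* With $M_k=(G_k+G_{k-1})/2$ we have $h_k=(1/\bar\eta-1/2)\delta_k+M_k$ and $\sum_k\langle\delta_k,M_k\rangle=0$. Therefore

$$\frac1{\cos^2(g,h)}-1=\frac{\sum_k|M_k|^2}{(1/\bar\eta-1/2)^2\sum_k|\delta_k|^2}.$$

Here $\sum_k|M_k|^2=\sum_k|G_k|^2-\frac14\sum_k|\delta_k|^2$. The smallest eigenvalue of the discrete Dirichlet Laplacian gives

$$\sum_k|\delta_k|^2\ge4\sin^2(\pi/2s)\sum_k|G_k|^2,$$

with equality for $G_k=\sin(\pi k/s)$. Substitution gives the formula.

*Part (ii).* We pass to the limit for a general schedule, since Appendix D needs this too. Interpolate a bridge linearly at the points $t_k$, and view $g$ and $h$ as step functions in $L^2[0,1]$. Then $g=G'$. With $h^\circ=G'/\eta+G$,

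$$\|h-h^\circ\|\le\Big(\max_k\sup_{t\in[t_{k-1},t_k]}\Big|\frac1{\eta(t)}-\frac1{\eta(t_k)}\Big|+\max_kq_k\Big)\|g\|.$$

Also $(g,h^\circ)\ge\|g\|^2/\max\eta$, so $\|h^\circ\|\ge\|g\|/\max\eta$. Hence

$$\cos(g,h)-\cos(G',h^\circ)\to0\quad\text{uniformly over bridges.} \tag{8}$$

Conversely, sample a fixed continuous, piecewise $C^1$ function $G\not\equiv0$ with $G(0)=G(1)=0$ at the points $t_k$. Then $\cos(g,h)\to\cos(G',h^\circ)$, by convergence of Riemann sums.

For $\eta\equiv c$ we have $\cos^{-2}(G',h^\circ)=1+c^2\int|G|^2/\int|G'|^2$. By Wirtinger's inequality its maximum is $1+c^2/\pi^2$, attained at $G(t)=\sin\pi t$.

*Part (iii).* Here $h_k-g_k=G_{k-1}$, and $1-\cos^2(g,h)\le\|h-g\|^2/\|g\|^2$. With $\omega=\sqrt2+\arctan\sqrt2<\pi$, it suffices to show that

$$\sum_k\delta_k^2/q_k-\omega^2\sum_kq_kG_{k-1}^2\ge0 \tag{9}$$

for scalar bridges, since we can then sum over coordinates. Replacing $G$ by $|G|$, we may assume $G\ge0$.

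Let $A=\{k:\delta_k\ge0\}$, $x=\sum_{k\in A}q_k\in(0,1)$ and $H=\sum_{k\in A}\delta_k$. Concatenate the linear pieces indexed by $A$, in their original order, to a nondecreasing function $\Gamma$ on $[0,x]$ with $\Gamma(0)=0$ and $\Gamma(x)=H$. For $k\in A$ we have $G_{k-1}\le\Gamma$ on the corresponding piece. For all $k$ we have $G_{k-1}\le H$. By Cauchy–Schwarz, $\sum_{k\notin A}\delta_k^2/q_k\ge H^2/(1-x)$. So the left side of (9) is at least

$$\int_0^x(\Gamma'^2-\omega^2\Gamma^2)\,dt+\frac{H^2}{1-x}-\omega^2(1-x)H^2 .$$

The integral equals $\omega\cot(\omega x)H^2+\int_0^x(\Gamma'-\omega\cot(\omega t)\Gamma)^2dt$. With $z=\omega(1-x)$, it remains to check that $\cot(\omega-z)\ge z-1/z$. This is equivalent to

$$\omega\le z+\operatorname{arccot}(z-1/z),$$

where arccot takes values in $(0,\pi)$. The derivative of the right side has the sign of $z^2-2$, and its value at $z=\sqrt2$ is $\omega$. $\square$

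### D Proof of Theorem 5.4

By (8) and the converse stated after it, we can work with functions. Change time to $\tau=\int_0^t\eta\in[0,c]$, and let a dot denote $d/d\tau$. Then $h^\circ=\dot G+G$, and

$$(G',h^\circ)=\int_0^c\langle\dot G,\dot G+G\rangle\,d\tau,\qquad \|G'\|^2=\int_0^c\eta|\dot G|^2d\tau,\qquad \|h^\circ\|^2=\int_0^c\frac{|\dot G+G|^2}{\eta}\,d\tau. \tag{10}$$

Put $R=e^{\alpha/4}$ and $C=R+1/R$. Then $c=2(R-1/R)$ and $4/C^2=16/(16+c^2)$. Let $w$ be the function on $[0,c]$ with slopes $\sigma=\dot w=\pm1$ that rises from $1$ to $R$, falls to $1/R$, and rises back to $1$.

*Upper bound in (i).* Define $G=|w-1|/(R-1)$ on the two rising pieces and $G=(w+1)/(R+1)$ on the falling piece. This function is continuous and vanishes at both ends. It satisfies

$$\dot G(\dot G+G)=\begin{cases}w/(R-1)^2&\text{on the rising pieces,}\\-w/(R+1)^2&\text{on the falling piece.}\end{cases}$$

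The integral of $w$ over the rising pieces equals its integral over the falling piece. Cauchy–Schwarz in (10) gives, for every schedule,

$$\cos(G',h^\circ)\le\frac{\int\dot G(\dot G+G)}{\int|\dot G(\dot G+G)|}=\frac{(R+1)^2-(R-1)^2}{(R+1)^2+(R-1)^2}=\frac2C.$$

*Attainment in (i).* For the schedule $\eta^*$ we have $d(\eta^*/\alpha)/d\tau=\psi'$, so $\eta^*=\alpha w$. By (10) and the arithmetic–geometric mean inequality,

$$2\|G'\|\,\|h^\circ\|\le\int_0^c\Big\{w|\dot G|^2+\frac{|\dot G+G|^2}w\Big\}\,d\tau.$$

To obtain $\cos(G',h^\circ)\ge2/C$, it is therefore enough to prove that

$$\int_0^c\Big\{C\,\dot G(\dot G+G)-w\dot G^2-\frac{(\dot G+G)^2}w\Big\}\,d\tau\ge0 \tag{11}$$

for scalar Lipschitz functions $G$ vanishing at both ends.

Let $f=C-w-1/w$, which is nonnegative because $1/R\le w\le R$. On each piece $f=C-2\sigma-(w-\sigma)^2/w$. Set

$$\varphi=\frac C2-\frac1w+\frac{\sigma f}{w-\sigma}=\frac C2-\sigma+\frac{\sigma(C-2\sigma)}{w-\sigma}.$$

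The second expression gives $\dot\varphi=-1/w-f/(w-\sigma)^2$. The integrand of (11) is therefore

$$f\dot G^2+\Big(C-\frac2w\Big)G\dot G-\frac{G^2}w=f\Big(\dot G-\frac{\sigma G}{w-\sigma}\Big)^2+\frac d{d\tau}(\varphi G^2).$$

At the two turning points $f=0$, so $\varphi$ is continuous there. The only poles of $\varphi$ are simple poles at the endpoints, where $\varphi G^2\to0$. This proves (11).

*Part (ii).* Regard $\eta$ as a $c$-periodic function of $\tau$. Starting the cycle at phase $\phi$ replaces $\eta(\tau)$ by $\eta(\tau+\phi)$ in (10). Take $G=\sin(\pi\tau/c)$, and put $A=\int\dot G^2$ and $B=\int(\dot G+G)^2$. Then $(G',h^\circ)=A$ and $B=(1+c^2/\pi^2)A$. By Jensen's inequality,

$$\log\frac{\|G'\|^2\|h^\circ\|^2}{AB}\ge\int_0^c\Big\{\frac{\dot G^2}A-\frac{(\dot G+G)^2}B\Big\}\log\eta(\tau+\phi)\,d\tau .$$

The right side has average zero over $\phi\in[0,c]$. So some phase has $\cos^2(G',h^\circ)\le A/B$. Choosing rotations whose starting points tend to this phase gives the upper bound. The constant schedule attains it by Theorem 5.3(ii). $\square$

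### E Proof of Theorem 5.5

The assumption on pairs and $s\ge2$ imply that two patterns $j<l$ share a variable $i$. The matrix $\Delta=\Sigma^*_{\cdot,i}\Sigma^*_{i,\cdot}$ satisfies $P_j\Delta=P_l\Delta=\Delta$. Let $G_k=\Delta$ for $j\le k<l$, and $G_k=0$ otherwise. The corresponding $g$ is residual, and $h_k=g_k+G_{k-1}$. For $a=J\Delta$ we obtain

$$(h,u^*)=\sum_{j<k\le l}q_k|P_k\Delta|^2>0,$$

whereas $(h,u)=0$ by Proposition 5.1. So $r=u-u^*$ is nonzero, and $\mathrm{eff}(a)<1$.

Since $r$ is residual, $R_k=\Sigma^{*-1}r_k\Sigma^{*-1}$ is supported on $o_k\times o_k$, and $\sum_kq_kR_k=0$. Let $Y^M(x)$ be the matrix $xx^\top$ with each entry clipped to $[-M,M]$ and then centred under $\mathcal N(0,\Sigma^*)$. Assign pattern $k$ with probability

$$q_k\{1+\varepsilon\chi_k(x)\},\qquad\chi_k(x)=\tfrac12\operatorname{tr}\{R_kY^M(x)\}.$$

For small $\varepsilon$ these numbers are positive. They sum to one, the $k$th has mean $q_k$, and the $k$th depends only on $x_{o_k}$. So they define an MAR mechanism with pattern probabilities $q$.

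Under this mechanism, $\xi_k$ converges in probability to $\varepsilon r_k^M$, where $r_k^M=P_k\mathbb E[\chi_k(X)XX^\top]$. As $M\to\infty$, dominated convergence and the Gaussian fourth moment formula give $r_k^M\to P_k(\Sigma^*R_k\Sigma^*)=r_k$. Since $(u,r)=\|r\|^2>0$, we can fix $M$ with $(u,r^M)>0$.

By Theorem 5.1, the probability limit of $\langle a,\tilde\Sigma-\Sigma^*\rangle$ is $\varepsilon(u,r^M)+o(\varepsilon)$. This is nonzero for all sufficiently small $\varepsilon\ne0$. $\square$
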